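# Sharp Conditions and Exact Information Loss for Negative Sampling with Rare Events Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which feature distributions the negative class of rare events data can be subsampled without losing information. Existing theory gives a sufficient condition, an exponential moment of the log odds. We first prove that this condition is also necessary. Without it, any fixed sampling function with any fixed number of negatives per positive retains a vanishing share of the information in some direction, at most small event rates. We then find all possible limits of the efficiency of uniform negative sampling. If the efficiency converges at one sampling rate, it converges at every rate $\rho$ to $(\rho^{1-\lambda}-\rho)/\{\lambda(1-\rho)\}$, where $\lambda\in[0,1]$ is a tail index of the odds. For logistic regression with Student $t$ or Laplace features, we derive the nonstandard limit law of the log odds corrected estimator and a matching minimax lower bound. In particular, balancing the classes can make consistent estimation impossible although the full data estimator is consistent. Finally, we give the exact exponent of the number of negatives needed with a misspecified pilot.

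## 1 Introduction

When positive instances are rare, it is standard to keep all of them and only a sample of the negatives. Wang (2020) justified this practice for logistic regression. Wang, Zhang and Wang (2021) extended the justification to general models and nonuniform sampling. In their theory, the information is proportional to the number of positives, and a large negative/positive ratio recovers nearly all of it. A misspecified pilot changes the asymptotic variance but not the rate. Later work treats other link functions (Chen et al., 2025), sparse models (Wang et al., 2026) and active labeling (Fu and Ning, 2026).

These results assume bounded features or moment conditions under which the odds of a positive have a finite mean. The infinite imbalance limits of Owen (2007) and Glasserman and Li (2021) also require exponential moments, and Owen observed numerically that a Cauchy majority class behaves differently. The restriction excludes common models. For example, the $t_3$ features simulated by Wang, Zhang and Wang (2021) have infinite mean odds. Those authors also leave open whether their results hold when some feature values make the event likely. Epidemiologists know that a rare exposure with a large effect calls for more controls per case (Breslow et al., 1983), but we know of no result that says exactly when negative sampling fails, or by how much.

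This paper answers both questions. Its contributions are the following.

- We prove that the moment condition behind negative sampling is necessary as well as sufficient, with no regularity assumption on the tails.
- We show that the limiting efficiency curves of uniform sampling form a one-parameter family, and we characterize the distributions that produce each curve.
- For heavy-tailed features, we derive the limit law of the likelihood estimator, prove that it is locally asymptotically minimax, and obtain the exact threshold for consistent estimation.
- We show that a misspecified pilot can require polynomially more negatives than positives, and we determine the exponent.

Section 2 gives the setup and the necessity result. Section 3 classifies the efficiency curves, and Section 4 studies estimation. Section 5 discusses remedies and pilots. Section 6 evaluates the formulas, and Section 7 concludes and lists limitations. All proofs follow the main text.

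## 2 Problem setup and an all-or-nothing law

Let $(\mathbf x_i,y_i)$, $i=1,\dots,N$, be i.i.d. with $\mathbf x\sim F$ and
$$\Pr(y=1\mid\mathbf x)=\sigma\{g(\mathbf x;\boldsymbol\theta)\},\qquad g(\mathbf x;\boldsymbol\theta)=\alpha+f(\mathbf x;\boldsymbol\beta),\qquad \sigma(t)=\frac1{1+e^{-t}},$$
where $\boldsymbol\theta=(\alpha,\boldsymbol\beta^{\rm T})^{\rm T}$. At the true parameter $\boldsymbol\theta^*$ we write simply $f$, $g$ and $p=\sigma(g)$. Let $\mathbf z$ be the gradient of $g$ in $\boldsymbol\theta$, whose first component is one, and let $\mathbf z^{\otimes2}=\mathbf z\mathbf z^{\rm T}$.

Let $K=\mathbb E(p)$ be the event rate and $N_1=NK$ the expected number of positives. Following Wang, Zhang and Wang (2021), we fix $F$ and $\boldsymbol\beta^*$ and let $\alpha^*\to-\infty$ with $N_1\to\infty$. Sections 2 and 3 place only one assumption on the features.

**Assumption 1.** The matrix $\mathbb E(\mathbf z^{\otimes2})$ is finite and positive definite.

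### 2.1 Information in the sampled data

Negative sampling keeps every positive, and keeps each negative independently with probability $\pi(\mathbf x)\in(0,1]$. Let $\delta_i$ indicate that instance $i$ is kept. The sampled data are $\mathcal D_\delta=\{(\delta_i,\delta_i\mathbf x_i,\delta_iy_i)\}_{i=1}^N$, so the number of discarded instances is known. The log odds corrected estimator $\hat{\boldsymbol\theta}_{\rm lik}$ maximizes
$$\ell_{\rm lik}(\boldsymbol\theta)=\sum_{i=1}^N\delta_i\big[y_ig(\mathbf x_i;\boldsymbol\theta)-\log\{1+e^{g(\mathbf x_i;\boldsymbol\theta)}/\pi(\mathbf x_i)\}\big].$$
Its information matrix is $N\mathbf H_\pi$, where
$$\mathbf H_\pi=\mathbb E\{w_\pi(g)\mathbf z^{\otimes2}\},\qquad w_\pi(t)=\frac{\pi e^t}{(1+e^t)(\pi+e^t)}.$$
We call $n_\pi=N\mathbb E\{w_\pi(g)\}$ the effective sample size. The subscript f refers to the full data, $\pi\equiv1$. We use two measures of efficiency,
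$$\mathrm{eff}(\pi)=n_\pi/n_{\rm f},\qquad \mathrm{eff}_{\min}(\pi)=\text{the smallest eigenvalue of }\mathbf H_{\rm f}^{-1}\mathbf H_\pi .$$
They satisfy $\mathrm{eff}_{\min}\le\mathrm{eff}\le1$.

The second measure is the efficiency in the worst direction. The first is the efficiency for $\alpha$ when $\boldsymbol\beta$ is known. It is also the efficiency of an A/B test when all parameters are unknown: an independent fair $\pm1$ feature with coefficient zero adds a diagonal block $n_\pi$ to the information matrix.

### 2.2 The moment condition cannot be relaxed

The asymptotic variances of Wang, Zhang and Wang (2021) are built from $\mathbf M_{\rm f}=\mathbb E(e^f\mathbf z^{\otimes2})$. Their sampling probabilities are proportional to a fixed function $\varphi(\mathbf x)>0$ with $\mathbb E(\varphi)=1$. To keep about $k$ negatives per positive, take
$$\pi(\mathbf x)=\min\{kK\varphi(\mathbf x),1\}.\tag{1}$$
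Since $K$ is strictly increasing in $\alpha^*$, we may regard the efficiencies as functions of $K$.

**Theorem 1.** *Suppose Assumption 1 holds and $\mathbb E(\varphi\|\mathbf z\|^2+\varphi^{-1})<\infty$. Fix $k>0$ in (1).*

*(i) If $\mathbf M_{\rm f}$ is finite, then $\mathrm{eff}_{\min}(\pi)$ has a positive limit, and this limit tends to one as $k\to\infty$.*

*(ii) If $\mathbf M_{\rm f}$ is not finite, then*
$$\frac1{K_0}\int_0^{K_0}\mathrm{eff}_{\min}(\pi)\,dK\longrightarrow0\quad\text{as }K_0\to0.$$
*If $\mathbb E(e^f)=\infty$, the same holds for $\mathrm{eff}(\pi)$, and $n_\pi=o(N_1)$.*

*(iii) If $|\Delta_N|\le1$ and $n_\pi\Delta_N^2\to0$, there are feature distributions $F'$ with $|\log(dF'/dF)|\le2|\Delta_N|$ such that the laws of $\mathcal D_\delta$ under $(\alpha^*,\boldsymbol\beta^*,F)$ and $(\alpha^*+\Delta_N,\boldsymbol\beta^*,F')$ have total variation distance tending to zero.*

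Part (i) is the known positive result, and part (ii) is its converse. There is no intermediate case. Either a large ratio $k$ recovers almost everything, or, for every $k$, the efficiency tends to zero outside a set of event rates of density zero.

**Remark 1.** Part (iii) shows that the loss applies to every estimator. Suppose $\mathbb E(e^f)=\infty$. Since $n_\pi=o(N_1)$, no estimator of $\alpha$ is locally uniformly $\sqrt{N_1}$-consistent, even if $\boldsymbol\beta^*$ is known. Moreover, along event rates with $\mathrm{eff}(\pi)\to0$, we can choose $N$ so that $n_{\rm f}\to\infty$ and $n_\pi\to0$. The full data information then diverges, while the sample cannot distinguish $\alpha^*$ from $\alpha^*+1$.

## 3 Uniform sampling and its possible efficiency curves

When balancing fails, one may still hope to discard a fixed share of the negatives. Let $\pi\equiv\rho\in(0,1)$ and $L=\log(1/\rho)$. Our analysis starts from the identity
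$$w_\rho(t)=\frac{\rho}{1-\rho}\{\sigma(t+L)-\sigma(t)\}=\frac\rho{1-\rho}\int_0^L\sigma'(t+s)\,ds.\tag{2}$$
Thus the information after sampling is a multiple of a moving average of the full data information over intercepts. Define
$$\mathcal E_\lambda(\rho)=\frac{\rho}{1-\rho}\int_0^Le^{\lambda s}ds=\frac{\rho^{1-\lambda}-\rho}{\lambda(1-\rho)},\qquad \mathcal E_0(\rho)=\frac{\rho\log(1/\rho)}{1-\rho},$$
and set $\mathcal E_\lambda(1)=1$. Let $\bar p=\mathbb E\{p^2(1-p)\}/\mathbb E\{p(1-p)\}$ be the information-weighted mean risk.

Recall that a function $M$ is regularly varying with index $b$ if $M(ct)/M(t)\to c^b$ as $t\to\infty$ for all $c>0$. It is slowly varying if $b=0$.

**Theorem 2.** *If $\mathrm{eff}(\rho)$ converges for one $\rho\in(0,1)$, then the following statements hold for some $\lambda\in[0,1]$. For each $\lambda\in[0,1]$ they are equivalent.*

*(a) $\mathrm{eff}(\rho)\to\mathcal E_\lambda(\rho)$ for every $\rho\in(0,1)$.*

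*(b) The truncated mean $M(t)=\mathbb E\{e^fI(e^f\le t)\}$ is regularly varying with index $1-\lambda$.*

*(c) $\bar p\to(1-\lambda)/2$.*

*Whether or not a limit exists, if $\mathbb E(e^{\lambda f})=\infty$ for some $\lambda\in(0,1)$, then $\liminf\mathrm{eff}(\rho)\le\mathcal E_\lambda(\rho)$ for every $\rho\in(0,1)$.*

One number therefore determines the whole curve, whatever the form of $f$. The existing theory lies at the endpoint $\lambda=1$, where $\mathcal E_1\equiv1$. A tail $\Pr(f>t)\sim Ce^{-\lambda t}$ with $0<\lambda<1$ gives an efficiency of order $\rho^{1-\lambda}$. Student $t$ features give $\lambda=0$. In that case, negative sampling gains only a factor of about $\log(1/\rho)$ over sampling both classes at rate $\rho$.

The next theorem says when nothing is lost in any direction. Let $\mathbf M(t)=\mathbb E\{e^f\mathbf z^{\otimes2}I(e^f\le t)\}$.

**Theorem 3.** *Under Assumption 1, for any fixed $\rho\in(0,1)$, $\mathrm{eff}_{\min}(\rho)\to1$ if and only if $\det\mathbf M(t)$ is slowly varying.*

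## 4 Estimation based on the likelihood with heavy-tailed features

### 4.1 Asymptotic distribution of the likelihood estimator

We now take $f(\mathbf x;\boldsymbol\beta)=\mathbf x^{\rm T}\boldsymbol\beta$ and allow the uniform rate $\rho\in(0,1]$ to depend on $N$. The case $\rho=1$ gives the full data maximum likelihood estimator (MLE).

**Assumption 2.** The variable $f$ has a bounded density $q$. As $t\to\infty$, either

- (E) $q(t)\sim Ce^{-\lambda t}$ with $0<\lambda<1$; or
- (P) $q(t)\sim Ct^{-\nu-1}$ with $\nu>2$, in which case we set $\lambda=0$.

**Assumption 3.** There is a matrix $\mathbf A$ such that, with $\boldsymbol\xi=\mathbf A\mathbf x$, the linear map $\mathbf x\mapsto(f,\boldsymbol\xi)$ is invertible. For some $\eta,C>0$,
$$\mathbb E(\boldsymbol\xi\mid f)=\mathbf 0,\quad \mathbb E(\boldsymbol\xi^{\otimes2}\mid f)\ge C^{-1}(1+|f|)^{2\eta}\mathbf I,\quad \mathbb E(\|\boldsymbol\xi\|^3\mid f)\le C(1+|f|)^{3\eta}.$$

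**Assumption 4.** The ratio $K/\rho$ is bounded.

Assumption 3 is void for a scalar feature. Assumption 4 says that the positive/negative ratio in the sample stays bounded.

For examples, let $\mathbf x=\sqrt W\mathbf Z$, with $\mathbf Z$ standard normal and independent of $W$. Multivariate $t_\nu$ features ($W=\nu/\chi^2_\nu$, $\nu>2$) satisfy (P) for every $\boldsymbol\beta^*\neq\mathbf 0$. Multivariate Laplace features ($W$ exponential with mean 2) satisfy (E) with $\lambda=1/\|\boldsymbol\beta^*\|$ when $\|\boldsymbol\beta^*\|>1$. Both satisfy Assumption 3, as checked in Section S.4.

Define
$$v_\lambda(\rho)=\frac{\pi^2}{\sin^2(\pi\lambda)}-\frac{\rho^\lambda\log^2\rho}{(1-\rho^\lambda)^2},\qquad v_0(\rho)=\frac{\pi^2}3+\frac{\log^2\rho}{12},$$
extended by continuity to $\rho=1$. In this display $\pi=3.14\ldots$. Let $b_N^2=n_\rho v_\lambda(\rho)$.

**Theorem 4.** *Under Assumptions 1–4,*
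$$n_\rho\sim\lambda N_1\mathcal E_\lambda(\rho)\ \text{ in case (E)},\qquad n_\rho\sim\frac{\nu N_1}{|\alpha^*|}\mathcal E_0(\rho)\ \text{ in case (P)}.$$
*If $n_\rho\to\infty$, then $\hat{\boldsymbol\theta}_{\rm lik}$ exists and is unique with probability tending to one, and*
$$b_N\begin{pmatrix}(\hat\alpha_{\rm lik}-\alpha^*)/(\alpha^*-\log\rho)\\ \hat{\boldsymbol\beta}_{\rm lik}-\boldsymbol\beta^*\end{pmatrix}\longrightarrow\mathbb N\left(\mathbf 0,\begin{pmatrix}1\\ \boldsymbol\beta^*\end{pmatrix}^{\otimes2}\right)\quad\text{in distribution.}$$

The limit has rank one: the leading error is in the length of $\boldsymbol\beta$, not in its direction. Even with the full data, $\hat\alpha$ converges more slowly than $N_1^{-1/2}$, and in case (P) so does $\hat{\boldsymbol\beta}$.

Balancing the classes changes the rate itself. In case (E), $b_N^2$ falls from order $N_1$ at $\rho=1$ to order $N_1(N_1/N)^{1-\lambda}$ at $\rho\asymp K$.

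### 4.2 No other estimator does better

For a fixed distribution, logistic regression is efficient under case-control sampling (Breslow, Robins and Wellner, 2000). The next theorem gives a counterpart in the present regime. It covers all estimators, including biased ones and those that use the number of discarded instances.

**Theorem 5.** *Suppose Assumptions 1–4 hold.*

*(i) If $n_\rho\to\infty$, there are models $(\boldsymbol\theta_u,F_u)$, $u\in\mathbb R$, with $(\boldsymbol\theta_0,F_0)=(\boldsymbol\theta^*,F)$, $b_N(\boldsymbol\beta_u-\boldsymbol\beta^*)\to u\boldsymbol\beta^*$, and $F_u\to F$ in total variation, such that every estimator $(\check\alpha,\check{\boldsymbol\beta})$ based on $\mathcal D_\delta$ satisfies*
$$\sup_{\mathcal U}\liminf_{N}\max_{u\in\mathcal U}b_N^2\,\mathbb E_u\|\check{\boldsymbol\beta}-\boldsymbol\beta_u\|^2\ge\|\boldsymbol\beta^*\|^2,\qquad \sup_{\mathcal U}\liminf_{N}\max_{u\in\mathcal U}\frac{b_N^2\,\mathbb E_u(\check\alpha-\alpha_u)^2}{(\alpha^*-\log\rho)^2}\ge1,$$
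*where $\mathcal U$ ranges over the finite subsets of $\mathbb R$.*

*(ii) If $b_N/|\alpha^*|\to\infty$, then $\hat{\boldsymbol\theta}_{\rm lik}$ is consistent. If $b_N/|\alpha^*|$ is bounded, there are models $(\boldsymbol\theta',F')$, with $\boldsymbol\beta'\to\boldsymbol\beta^*$ and $F'\to F$ in total variation, such that no estimator of $\alpha$ is consistent under both $(\boldsymbol\theta^*,F)$ and $(\boldsymbol\theta',F')$.*

**Remark 2.** For multivariate $t_3$ features, $K\asymp|\alpha^*|^{-3}$. The threshold for consistency is then $N_1\gg N^{1/2}$ with the full data, and $N_1\log(N/N_1)\gg N^{2/3}$ with a balanced sample. If $N_1=N^{0.6}$, the full data MLE is consistent. Yet consistent estimation is impossible from all the positives together with $N^{0.1}$ uniformly sampled negatives per positive.

## 5 Practical considerations

### 5.1 Detecting and avoiding the loss

The efficiency $\mathrm{eff}(\rho)$ is the mean of $\rho/\{\rho+(1-\rho)p\}$ under weights proportional to $p(1-p)$. This function is convex in $p$, so at any event rate
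$$\frac{\rho}{\rho+(1-\rho)\bar p}\le\mathrm{eff}(\rho)\le1-(1-\rho)\bar p.\tag{3}$$
Uniform sampling should therefore be judged by $\bar p$, which can be computed from calibrated predictions, and not by the event rate.

The left side of (3) is the corresponding efficiency of the inverse probability weighted (IPW) estimator, whose score has variance $n_{\rm f}\{1+(\rho^{-1}-1)\bar p\}$. For $\lambda<1$ its limit is of order $\rho$. Hence the advantage of log odds correction over IPW is unbounded as $\rho\to0$.

The loss can be avoided by a rule whose shape changes with the event rate, unlike (1). Take $\pi=\min(ke^g,1)$, a variant of local case-control sampling (Fithian and Hastie, 2014; Han et al., 2020). Then $w_\pi\ge w_1k/(1+k)$, so $\mathrm{eff}_{\min}(\pi)\ge k/(1+k)$ for every $F$. The expected number of negatives kept is
$$N\,\mathbb E\min(kp,1-p)\le(1+k)n_{\rm f}.$$
In case (P) we have $n_{\rm f}=o(N_1)$, so full efficiency is possible with far fewer negatives than positives.

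### 5.2 Theoretical analysis of misspecified pilots

The preceding rule uses the true log odds. In practice $\pi$ is often a function of a pilot score $\mathbf x^{\rm T}\tilde{\boldsymbol\beta}$, as in the click-through experiments of Wang, Zhang and Wang (2021). Let $\tilde{\boldsymbol\beta}$ be nonrandom, and let its angle with $\boldsymbol\beta^*$ have a fixed cosine $r\in(0,1)$. Fix $\lambda\in(0,1)$ and consider two models.

- (L) The features are multivariate Laplace and $\|\boldsymbol\beta^*\|=1/\lambda$. Set $\tau(r)=r$.
- (G) The features are standard normal, and the signal grows as $\|\boldsymbol\beta^*\|^2=|\alpha^*|/\lambda$. Set $\tau(r)=r^2$.

**Theorem 6.** *In both models, $\mathrm{eff}(\rho)\to\mathcal E_\lambda(\rho)$ for fixed $\rho$, and the following hold for every $\epsilon>0$.*

*(i) For any sequence of rules $\pi$ that depend on $\mathbf x$ only through the pilot score and keep on average at most $NK^{\tau(r)+\epsilon}$ negatives, all eigenvalues of $\mathbf H_{\rm f}^{-1}\mathbf H_\pi$ tend to zero.*

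*(ii) There is a sequence of rules depending only on the pilot score that keeps on average at most $NK^{\tau(r)-\epsilon}$ negatives for large $N$ and has $\mathrm{eff}_{\min}(\pi)\to1$.*

Up to a factor $K^{o(1)}$, the number of negatives needed is $N^{1-\tau}N_1^{\tau}$. It interpolates geometrically between the full data size and the number of positives. Any fixed error in the pilot direction has a polynomial cost, and no recalibration or lower truncation of the pilot probabilities removes it. Model (G) also shows that a strong signal produces the same loss as heavy tails.

## 6 Numerical illustration

Table 1 evaluates the limit in Theorem 2 and the limit of the left side of (3). The entries come from these formulas, not from simulation.

**Table 1.** Limiting efficiency of uniform negative sampling with log odds correction (IPW in parentheses).

| | $\rho=0.2$ | $\rho=0.02$ | $\rho=0.002$ |
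|---|---|---|---|
| $\lambda=1$ | 1 (1) | 1 (1) | 1 (1) |
| $\lambda=0.9$ | 0.90 (0.83) | 0.74 (0.29) | 0.60 (0.039) |
| $\lambda=0.5$ | 0.62 (0.50) | 0.25 (0.075) | 0.086 (0.008) |
| $\lambda=0$ | 0.40 (0.33) | 0.080 (0.039) | 0.012 (0.004) |

With Student $t$ features, dropping 80% of the negatives loses 60% of the effective sample size, even though the remaining negatives outnumber the positives by a diverging factor.

## 7 Conclusions, discussion, and limitations

Sampling a fixed number of negatives per positive with a fixed sampling function is justified exactly when $\mathbf M_{\rm f}$ is finite. Beyond that boundary, a single tail index governs the limiting cost of uniform sampling. For heavy-tailed logistic regression, log odds correction remains optimal for a given uniform sample, but the sampling rule now determines the convergence rate.

The results have the following limitations. 1) The model is correctly specified, the dimension is fixed, and instances are sampled independently. 2) The marginal feature distribution is fixed, which differs from fixing the two class-conditional distributions. 3) The lower bounds treat $F$ as unknown, so they do not cover methods that store summaries of the discarded features. 4) Theorem 6 concerns information matrices and rules based on the pilot score alone.

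---

# Proofs

Write $a=-\alpha^*$, $h=g-\log\pi$, and $m=\Pr(\delta=1\mid\mathbf x)=p+\pi(1-p)$. Then $\Pr(y=1\mid\mathbf x,\delta=1)=\sigma(h)$. The weight $w_\pi$ is increasing in $\pi$. Since $m\ge\max(p,\pi)$,
$$w_\pi(g)=m\,\sigma'(h)=\frac\pi m\,p(1-p)\le\min(p,\pi).\tag{S.1}$$
If $\boldsymbol\theta$ changes the log odds of instance $i$ by $\Delta_i$, then
$$\ell_{\rm lik}(\boldsymbol\theta)-\ell_{\rm lik}(\boldsymbol\theta^*)=\sum_i\delta_i\big[\{y_i-\sigma(h_i)\}\Delta_i-D(h_i,\Delta_i)\big],\tag{S.2}$$
where $D(h,\Delta)=\log(1+e^{h+\Delta})-\log(1+e^h)-\sigma(h)\Delta$ is convex in $\Delta$. Since $|\sigma''|\le\sigma'$, Taylor's formula gives
$$0\le D\le\sigma'(h)\Delta^2e^{|\Delta|},\qquad|D-\tfrac12\sigma'(h)\Delta^2|\le\sigma'(h)|\Delta|^3e^{|\Delta|}.\tag{S.3}$$

Both lower bounds alter $F$ so that the distribution of the retained features is unchanged. This is the reparametrization underlying Prentice and Pyke (1979). The following lemma controls its effect on the number of instances retained.

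**Lemma S.1.** *Let $\boldsymbol\theta'$ change the log odds by $\Delta(\mathbf x)$, and let $m_\Delta$ be the resulting value of $m$. Put*
$$\kappa=\sigma(h)-\sigma(g)=\frac{1-\pi}\pi w_\pi(g),\qquad\varepsilon=\mathbb E(\kappa|\Delta|e^{2|\Delta|}),\qquad\bar m=\mathbb E(m).$$
*Then $|\log(m/m_\Delta)|\le|\Delta|$ and $\mathbb E|m/m_\Delta-1|\le\varepsilon$. Suppose $\varepsilon\le1/2$ and $\bar m<1$, and let $dF'\propto(m/m_\Delta)\,dF$. The likelihood ratio of $\mathcal D_\delta$ for $(\boldsymbol\theta',F')$ against $(\boldsymbol\theta^*,F)$ is $\Lambda\exp\{\ell_{\rm lik}(\boldsymbol\theta')-\ell_{\rm lik}(\boldsymbol\theta^*)\}$, where*
$$\mathbb E(\Lambda-1)^2\le\exp\{4N\varepsilon^2\bar m/(1-\bar m)\}-1.$$

*Proof.* Let $m_t=(\pi+e^{g+t})/(1+e^{g+t})$. Then $\partial_t\log m_t=(1-\pi)w_\pi(g+t)/\pi$. This lies in $[0,1]$, and it is at most $\kappa e^{|t|}$ because $|(\log w_\pi)'|\le1$. Integrating and using $|e^x-1|\le|x|e^{|x|}$ gives the first two claims.

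Let $Z=\mathbb E(m/m_\Delta)$, so $|Z-1|\le\varepsilon$. Under $(\boldsymbol\theta',F')$ we have $\Pr(\delta=1,d\mathbf x)=m\,dF/Z$. Thus the law of $\mathbf x$ given $\delta=1$ is unchanged, and $\Lambda$ is the likelihood ratio of $N$ Bernoulli trials with means $\bar m/Z$ and $\bar m$. Its second moment is $\{1+(Z^{-1}-1)^2\bar m/(1-\bar m)\}^N$, and $|Z^{-1}-1|\le2\varepsilon$. ∎

## S.1 Proof of Theorem 1

By monotone convergence, $e^aK=\mathbb E\{e^f/(1+e^{f-a})\}\uparrow\mathbb E(e^f)$.

**(i)** By dominated convergence, $e^a\mathbf H_{\rm f}\to\mathbf M_{\rm f}$ and
$$e^a\mathbf H_\pi\to\mathbb E\left[\frac{e^f\mathbf z^{\otimes2}}{1+e^f/\{k\varphi\,\mathbb E(e^f)\}}\right].$$
This matrix is positive definite and increases to $\mathbf M_{\rm f}$ as $k\to\infty$.

**(ii)** First suppose $\mathbb E(e^f)<\infty$, so that $\mathbb E(e^fz_j^2)=\infty$ for some $j$. Then $(\mathbf H_{\rm f})_{jj}/K\to\infty$ by monotone convergence. By (S.1), $(\mathbf H_\pi)_{jj}/K\le k\mathbb E(\varphi z_j^2)$. Hence $\mathrm{eff}_{\min}(\pi)\to0$.

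Now suppose $\mathbb E(e^f)=\infty$. The variable $R=p/K$ has mean one, and $R\le e^f/(e^aK)\to0$ pointwise. By (S.1) and dominated convergence,
$$n_\pi/N_1\le\mathbb E\min(R,k\varphi)\to0.$$

Let the subscript 0 denote values at the event rate $K_0$. For $K\le K_0$ we have $\pi\le\pi_0$. Also $dK=\mathbb E\{p(1-p)\}d\alpha$, and $dp=p(1-p)d\alpha$ for fixed $\mathbf x$. Using (S.1) and $p+\pi_0(1-p)\ge\sqrt{p\pi_0}$,
$$\int_0^{K_0}\mathrm{eff}(\pi)\,dK\le\mathbb E\int_{-\infty}^{\alpha_0}w_{\pi_0}(\alpha+f)\,d\alpha\le\mathbb E\int_0^{p_0}\sqrt{\pi_0/p}\,dp\le2\sqrt k\,K_0\,\mathbb E\sqrt{\varphi R_0}.$$
By the Cauchy–Schwarz inequality and dominated convergence,
$$\mathbb E\sqrt{\varphi R_0}\le\mathbb E\sqrt{\varphi\min(R_0,1)}+[\mathbb E\{\varphi I(R_0>1)\}]^{1/2}\to0.$$
Since $\mathrm{eff}_{\min}\le\mathrm{eff}$, part (ii) follows.

**(iii)** Apply Lemma S.1 with the constant $\Delta=\Delta_N$. The bound on $dF'/dF$ is immediate. We have $\kappa\le1$, and $\pi=kK\varphi$ wherever $\kappa>0$. Thus
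$$(\mathbb E\kappa)^2\le\mathbb E(\pi\kappa)\,\mathbb E(\kappa/\pi)\le\frac{n_\pi}N\cdot\frac{\mathbb E(\varphi^{-1})}{kK}.$$
It follows that $N_1\varepsilon^2=O(n_\pi\Delta_N^2)\to0$. Since $\bar m\le(1+k)K$, we get $\Lambda\to1$ in probability.

In (S.2), the linear term has mean zero and variance $n_\pi\Delta_N^2$. By (S.1) and (S.3), the sum of the $D$ terms has mean at most $e\,n_\pi\Delta_N^2$. So the likelihood ratio tends to one in probability. It has mean one, so it also tends to one in $L^1$. ∎

## S.2 Proof of Theorem 2

This is a converse theorem of Mercerian type; see Bingham, Goldie and Teugels (1987, Chapter 5) for others. We use two published results.

*Lau and Rao (1982).* Let $\mu$ be a finite measure on $[0,\infty)$ with a Lebesgue density. If a positive continuous function $\phi$ satisfies $\phi(t)=\int\phi(t+s)\mu(ds)$ for all $t\ge0$, then $\phi(t)=\phi(0)e^{\lambda t}$ on $[0,\infty)$ for some real $\lambda$.

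*Karamata's theorem for Stieltjes transforms* (Bingham et al., 1987, Theorem 1.7.4). Let $M$ be nondecreasing with $M(0-)=0$, and let $0\le b<2$. Then $M$ is regularly varying with index $b$ if and only if $\int(t+s)^{-2}dM(s)$ is finite and regularly varying in $t$ with index $b-2$.

Let $J(\alpha)=\mathbb E\sigma'(\alpha+f)$ and $\phi_\alpha(s)=J(\alpha+s)/J(\alpha)$. Then $|J'|\le J$ and $|J''|\le J$. By (2), at intercept $\alpha$,
$$\mathrm{eff}(\rho)=\frac\rho{1-\rho}\int_0^L\phi_\alpha(s)\,ds.\tag{S.4}$$
We show that each of (a)–(c) is equivalent to
$$\phi_\alpha(s)\to e^{\lambda s}\quad\text{as }\alpha\to-\infty,\text{ for every }s\ge0.\tag{S.5}$$

Suppose $\mathrm{eff}(\rho)\to c$ for one $\rho$. By (S.1), $c\ge\rho>0$. The functions $\log\phi_\alpha$ are 1-Lipschitz and vanish at zero. So every sequence $\alpha\to-\infty$ has a subsequence along which $\phi_\alpha$ converges locally uniformly to a positive function $\phi$. Applying (S.4) at $\alpha+t$ gives
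$$c\,\phi(t)=\frac\rho{1-\rho}\int_0^L\phi(t+s)\,ds.$$
By the Lau–Rao theorem, $\phi(t)=e^{\lambda t}$, and hence $\mathcal E_\lambda(\rho)=c$. This equation determines $\lambda$, because $\mathcal E_\lambda(\rho)$ is strictly increasing in $\lambda$. So (S.5) holds.

The Lipschitz bound gives $\lambda\le1$. If $\lambda<0$, then $J(\alpha-1)\ge J(\alpha)$ for all sufficiently negative $\alpha$, which contradicts $J(\alpha)\to0$. Thus $\lambda\in[0,1]$. Conversely, (S.5) and (S.4) imply (a) by bounded convergence.

For (b), note that $t^{-1}J(-\log t)=\int(t+s)^{-2}dM(s)$. Statement (S.5) says that this function is regularly varying with index $-1-\lambda$, so Karamata's theorem applies.

For (c), note that $(\log J)'=1-2\bar p$. Integration shows that (c) implies (S.5). Conversely, $|(\log J)''|\le2$ gives $|(\log J)'(\alpha)-s^{-1}\log\phi_\alpha(s)|\le s$. Letting $\alpha\to-\infty$ and then $s\downarrow0$ gives (c).

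For the last claim, put $j(\alpha)=e^{-\lambda\alpha}J(\alpha)$. By Tonelli's theorem,
$$\int_{\mathbb R}j=\mathbb E(e^{\lambda f})\int_{\mathbb R}\sigma'(t)e^{-\lambda t}dt=\infty,$$
and the divergence is at $-\infty$. Suppose $\mathrm{eff}(\rho)\ge(1+\epsilon)\mathcal E_\lambda(\rho)$ for all $\alpha\le\alpha_0$. By (S.4), this says $\mathbb E\,j(\alpha+S)\ge(1+\epsilon)j(\alpha)$, where $S$ has density proportional to $e^{\lambda s}$ on $[0,L]$. Integrating over $[b,\alpha_0]$ yields
$$\epsilon\int_b^{\alpha_0}j\le\int_{\alpha_0}^{\alpha_0+L}j.$$
Letting $b\to-\infty$ gives a contradiction. ∎

## S.3 Proof of Theorem 3

All comparisons, including $o(\cdot)$, are in the Loewner order. Put
$$\mathbf M_a=\mathbf M(e^a),\quad\mathbf G=e^a\mathbf H_{\rm f}=\mathbb E\{e^f(1-p)^2\mathbf z^{\otimes2}\},\quad\mathbf D=\mathbb E\{e^fp(1-p)^2\mathbf z^{\otimes2}\}.$$
By (S.1), $1-w_\rho/w_1$ lies between $(1-\rho)p$ and $p/\rho$. So $\mathrm{eff}_{\min}(\rho)\to1$ if and only if $\mathbf D=o(\mathbf G)$.

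The matrices $\mathbf M_a$ are increasing and eventually positive definite. So slow variation of the determinant is equivalent to $\mathbf M_{a+1}-\mathbf M_a=o(\mathbf M_a)$.

Suppose $\mathbf D=o(\mathbf G)$. Since $p\ge1/2$ when $f>a$, we have $\mathbf G\le\mathbf M_a+2\mathbf D$, and hence $\mathbf D=o(\mathbf M_a)$. On $\{a<f\le a+1\}$, the factor $p(1-p)^2$ is bounded away from zero. Therefore $\mathbf M_{a+1}-\mathbf M_a\le C\mathbf D=o(\mathbf M_a)$.

Conversely, assume slow variation, and fix an integer $j\ge1$ and $\epsilon\in(0,1)$. For large $a$, $\mathbf M_{b+1}\le(1+\epsilon)\mathbf M_b$ for all $b\ge a-j$. Split $\mathbf D$ according to $f\le a-j$, $a-j<f\le a$, and $a+i<f\le a+i+1$ for $i\ge0$. Since $p(1-p)^2\le\min(e^g,e^{-2g})$,
$$\mathbf D\le\Big\{e^{-j}+j\epsilon+\epsilon\sum_{i\ge0}e^{-2i}(1+\epsilon)^i\Big\}\mathbf M_a\le\{e^{-j}+(j+2)\epsilon\}\mathbf M_a.$$
Finally, $\mathbf M_a\le4\mathbf G$. Letting $\epsilon\to0$ and then $j\to\infty$ gives $\mathbf D=o(\mathbf G)$. ∎

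## S.4 Proof of Theorem 4

Write $n=n_\rho$, and let $Q$ be the probability measure with $dQ\propto w_\rho(g)\,dF$. Let $\mu$ and $v$ be the mean and variance of $g$ under $Q$. Define
$$T=\frac{g-\mu}{\sqrt v},\qquad\boldsymbol\Gamma=\mathbb E_Q(\boldsymbol\xi^{\otimes2}),\qquad\boldsymbol\zeta=(1,\,T,\,\boldsymbol\xi^{\rm T}\boldsymbol\Gamma^{-1/2})^{\rm T}.$$
The law of $\boldsymbol\xi$ given $f$ is the same under $Q$ and $F$. Hence $\mathbb E_Q(\boldsymbol\zeta^{\otimes2})=\mathbf I$.

**Lemma S.2.** *Under Assumptions 1–4, the formulas for $n_\rho$ in Theorem 4 hold. Moreover, for some $c>0$ and all large $N$,*
$$v\sim v_\lambda(\rho),\qquad c\le v=O(\log^2a),\qquad a+\mu\sim a-L\asymp a,$$
$$\mathbb E_Q(e^{c|T|})=O(1),\qquad\boldsymbol\Gamma\ge ca^{2\eta}\mathbf I,\qquad\mathbb E_Q\|\boldsymbol\zeta\|^3=O(1).$$

*Proof.* Let $C_\lambda=\int\sigma'(t)e^{-\lambda t}dt=\Gamma(1+\lambda)\Gamma(1-\lambda)$. Let $G_1$ have density $\sigma'(t)e^{-\lambda t}/C_\lambda$, which has exponential tails. Put $r_a(t)=e^{\lambda t}q(a+t)/q(a)$.

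In case (E), $r_a$ is uniformly bounded and tends to one pointwise, so
$$K=q(a)\int\sigma(t)e^{-\lambda t}r_a(t)\,dt\sim q(a)C_\lambda/\lambda.$$
In case (P), $G_1$ is standard logistic. Taking it independent of $f$ and using $\Pr(|G_1|>\sqrt a)=o(a^{-\nu})$, we get
$$K=\Pr(f>a+G_1)\sim aq(a)/\nu.$$
Assumption 4 now gives $L\le\lambda a+O(1)$ in case (E), and $L=O(\log a)$ in case (P).

Let $S$ be independent of $G_1$, with density proportional to $e^{\lambda s}$ on $[0,L]$. Set $S=0$ if $\rho=1$. Put $G_\rho=G_1-S$ and $R=r_a(G_\rho)$. By (2), for any function $\phi\ge0$,
$$\mathbb E\{w_\rho(g)\phi(g)\}=q(a)\,C_\lambda\,\mathcal E_\lambda(\rho)\,\mathbb E\{R\,\phi(G_\rho)\}.\tag{S.6}$$

The bounds on $L$ give $\sup_{0\le s\le L}|r_a(t-s)-1|\to0$ for each $t$. In case (E), $R$ is bounded. In case (P), $R$ is bounded when $G_1\ge-a/4$, and otherwise $R\le Ca^{\nu+1}\le C'|G_1|^{\nu+1}$. Hence $\mathbb E(R-1)^2\to0$. Taking $\phi=1$ in (S.6) gives the formulas for $n_\rho$.

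Differentiating $\log C_\lambda+\log\mathcal E_\lambda(\rho)$ twice in $\lambda$ gives $\mathbb V(G_\rho)=v_\lambda(\rho)$, and this is at least $\mathbb V(G_1)>0$. In case (E), $L-S$ is stochastically smaller than an exponential variable with rate $\lambda$. In case (P), $S$ is uniform, so $|S-\mathbb ES|\le\sqrt{3v_0(\rho)}$. In both cases the standardized version of $G_\rho$ has a uniformly bounded exponential moment.

By (S.6) and the Cauchy–Schwarz inequality, it follows that
$$\mu=\mathbb E(G_\rho)+o\big(\sqrt{v_\lambda(\rho)}\big),\qquad v\sim v_\lambda(\rho),\qquad\mathbb E_Q(e^{c|T|})=O(1).$$
In case (E), $v=O(1)$ and $\mu=-L+O(1)$. In case (P), $\sqrt v$, $\mu$ and $L$ are all $O(\log a)$. Thus $a+\mu\sim a-L\asymp a$.

Finally, $f=a+\mu+\sqrt v\,T$, so $\mathbb E_Q(1+|f|)^b\asymp a^b$ for each $b>0$. Assumption 3 then gives the last two claims. ∎

**Expansion of the likelihood.** Parametrize $\boldsymbol\theta$ by $\mathbf u=(u_0,u_1,\mathbf u_2)$ through $\mathbf z^{\rm T}(\boldsymbol\theta-\boldsymbol\theta^*)=\mathbf u^{\rm T}\boldsymbol\zeta/\sqrt n$. Explicitly,
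$$\alpha-\alpha^*=\frac{u_0}{\sqrt n}-\frac{(a+\mu)u_1}{\sqrt{nv}},\qquad\boldsymbol\beta-\boldsymbol\beta^*=\frac{u_1\boldsymbol\beta^*}{\sqrt{nv}}+\frac{\mathbf A^{\rm T}\boldsymbol\Gamma^{-1/2}\mathbf u_2}{\sqrt n}.\tag{S.7}$$
By (S.2), the estimator minimizes the convex function
$$\gamma(\mathbf u)=-\mathbf u^{\rm T}\mathbf Y+\sum_i\delta_iD(h_i,\mathbf u^{\rm T}\boldsymbol\zeta_i/\sqrt n),\qquad\mathbf Y=n^{-1/2}\sum_i\delta_i\{y_i-\sigma(h_i)\}\boldsymbol\zeta_i.$$
By (S.1), for any function $\phi\ge0$,
$$\mathbb E\sum_i\delta_i\sigma'(h_i)\phi(\mathbf x_i)=n\,\mathbb E_Q(\phi).\tag{S.8}$$
Thus $\mathbf Y$ has mean zero and covariance $\mathbf I$. The third absolute moments of its summands add up to at most $n^{-1/2}\mathbb E_Q\|\boldsymbol\zeta\|^3$. Lyapunov's theorem gives $\mathbf Y\to\mathbb N(\mathbf 0,\mathbf I)$.

Let $\mathcal G=\{i:\|\boldsymbol\zeta_i\|\le\sqrt n\}$. By (S.8), the matrix $n^{-1}\sum_{i\in\mathcal G}\delta_i\sigma'(h_i)\boldsymbol\zeta_i^{\otimes2}$ has mean $\mathbf I+O(n^{-1/2})$. Its entries have variance at most $n^{-1/2}\mathbb E_Q\|\boldsymbol\zeta\|^3$. By (S.3) and (S.8), the cubic remainders over $\mathcal G$ sum to $O_P(n^{-1/2})$, uniformly for bounded $\mathbf u$. Therefore, uniformly on compact sets,
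$$\gamma(\mathbf u)=\tfrac12\|\mathbf u-\mathbf Y\|^2-\tfrac12\|\mathbf Y\|^2+B(\mathbf u)+o_P(1),\tag{S.9}$$
where $B(\mathbf u)=\sum_{i\notin\mathcal G}\delta_iD(h_i,\mathbf u^{\rm T}\boldsymbol\zeta_i/\sqrt n)$ is convex and nonnegative.

Because $\boldsymbol\xi$ may have no exponential moments, we bound $B$ only on the subspace $\mathbf u_2=\mathbf 0$. For fixed $b$, (S.3) and (S.8) give
$$\mathbb E\sup_{\|\mathbf u\|\le b,\ \mathbf u_2=\mathbf 0}B(\mathbf u)\le b^2\,\mathbb E_Q\big\{(1+|T|)^2e^{b(1+|T|)/\sqrt n}I(\|\boldsymbol\zeta\|>\sqrt n)\big\}\to0.\tag{S.10}$$
The convergence follows from Lemma S.2 and the Cauchy–Schwarz inequality.

**Locating the minimizer.** We adapt the convexity method of Hjort and Pollard (2011). Since $B\ge0$, (S.9) shows that $\gamma>0=\gamma(\mathbf 0)$ on the sphere $\|\mathbf u\|=b$, with probability close to one when $b$ and then $N$ are large. So a minimizer $\hat{\mathbf u}=O_P(1)$ exists. It is unique with probability tending to one, because the retained $\boldsymbol\zeta_i$ span the space.

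Write $\mathbf Y=(Y_0,Y_1,\mathbf Y_2)$. Fix $\epsilon\in(0,1)$ and put $\mathbf u'=(Y_0,Y_1,(1-\epsilon)\hat{\mathbf u}_2)$. Then $\mathbf u'=(1-\epsilon)\hat{\mathbf u}+\epsilon\mathbf u''$, where $\mathbf u''=O_P(1)$ and $\mathbf u_2''=\mathbf 0$. Convexity, $B\ge0$ and (S.10) give $B(\mathbf u')\le B(\hat{\mathbf u})+o_P(1)$. Inserting this in $\gamma(\hat{\mathbf u})\le\gamma(\mathbf u')$ and using (S.9),
$$(\hat u_0-Y_0)^2+(\hat u_1-Y_1)^2\le2\epsilon\|\hat{\mathbf u}\|\,\|\mathbf Y\|+o_P(1).$$
As $\epsilon$ is arbitrary, $\hat u_1=Y_1+o_P(1)$.

By Lemma S.2, $\sqrt{nv}\sim b_N$ and $-(a+\mu)\sim\alpha^*-\log\rho$. Also $\sqrt v/a\to0$ and $\sqrt v\,\boldsymbol\Gamma^{-1/2}\to\mathbf 0$. The theorem now follows from (S.7). ∎

**The two examples.** Let $U=f/\|\boldsymbol\beta^*\|$, and let $\boldsymbol\xi$ be the coordinates of $\mathbf x$ orthogonal to $\boldsymbol\beta^*$. Given $(U,W)$, $\boldsymbol\xi$ is $\mathbb N(\mathbf 0,W\mathbf I)$.

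For $t_\nu$ features, $U$ has the $t_\nu$ law, and $W$ given $U$ is distributed as $(\nu+U^2)/\chi^2_{\nu+1}$. So Assumption 3 holds with $\eta=1$ when $\nu>2$.

For Laplace features, $U$ has density $e^{-|u|}/2$, and $W$ given $U$ has density proportional to $w^{-1/2}e^{-w/2-U^2/(2w)}$. Its mean is $1+|U|$ and its variance is $2+|U|$. So Assumption 3 holds with $\eta=1/2$.

## S.5 Proof of Theorem 5

**(i)** Define $\boldsymbol\theta_u$ by (S.7) with $\mathbf u=(0,u,\mathbf 0)$, so that $\Delta=uT/\sqrt n$. Let $F_u$ be the distribution from Lemma S.1. If $\rho=1$, then $F_u=F$ and $\Lambda=1$.

If $\rho<1$, then
$$\bar\kappa:=\mathbb E(\kappa)=\frac{(1-\rho)n}{\rho N}\le\mathbb E\sigma(f-a+L)\to0.$$
By Lemma S.2, $\varepsilon=\bar\kappa\,\mathbb E_Q(|\Delta|e^{2|\Delta|})=O(\bar\kappa/\sqrt n)$. In particular, $F_u\to F$ in total variation. Assumption 4 gives $\bar m=O(\rho)$, and $1-\bar m=(1-\rho)(1-K)$. Hence
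$$N\varepsilon^2\bar m/(1-\bar m)=O(\bar\kappa)\to0,$$
and $\Lambda\to1$ in probability.

By (S.9) and (S.10), the laws $P_u$ of $\mathcal D_\delta$ therefore satisfy
$$\log(dP_u/dP_0)=uY_1-u^2/2+o_P(1),\qquad Y_1\to\mathbb N(0,1).\tag{S.11}$$
We now use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that if (S.11) holds and a parameter satisfies $r_N(\boldsymbol\psi_u-\boldsymbol\psi_0)\to u\mathbf c$, then every estimator satisfies
$$\sup_{\mathcal U}\liminf_N\max_{u\in\mathcal U}\mathbb E_u\|r_N(\check{\boldsymbol\psi}-\boldsymbol\psi_u)\|^2\ge\|\mathbf c\|^2.$$
By (S.7), $b_N(\boldsymbol\beta_u-\boldsymbol\beta^*)\to u\boldsymbol\beta^*$ and $b_N(\alpha_u-\alpha^*)/(\alpha^*-\log\rho)\to u$. Both bounds follow.

**(ii)** If $b_N/a\to\infty$, then $n\to\infty$ because $v=O(\log^2a)$. Theorem 4 then gives consistency.

Suppose $b_N=O(a)$. Keep $\alpha^*$ and $\rho$ as they are, and enlarge the sample size to $N'\ge N$ so that $b_{N'}\asymp a$. Assumption 4 still holds, and the enlarged effective sample size is of order $a^2/v\to\infty$. Take the model $(\boldsymbol\theta_1,F_1)$ of part (i) for the enlarged sample. Then $\boldsymbol\beta_1\to\boldsymbol\beta^*$ and $|\alpha_1-\alpha^*|\asymp1$.

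By (S.11) and Le Cam's first lemma, $P_1$ and $P_0$ are mutually contiguous. So are their restrictions to the first $N$ instances. An estimator with $\check\alpha-\alpha^*\to0$ under $P_0$ has the same property under $P_1$, and so it is inconsistent under $P_1$. ∎

## S.6 Proof of Theorem 6

Use $Q$ and $\boldsymbol\zeta$ from Section S.4 with $\rho=1$, and put $s_N=a/\|\boldsymbol\beta^*\|\to\infty$.

Model (L) is covered by Lemma S.2, and there $\log(1/K)\sim s_N$. In model (G), the density of $g$ is a universal constant times
$$\|\boldsymbol\beta^*\|^{-1}e^{-s_N^2/2}\exp\{-\lambda t-t^2/(2\|\boldsymbol\beta^*\|^2)\},$$
and $\boldsymbol\xi$ is standard normal and independent of $g$. Dominated convergence shows that $\log(1/K)\sim s_N^2/2$, and that under $Q$ the variable $g$ converges to $G_1$ with all its moments.

In both models, therefore, $\mathrm{eff}(\rho)\to\mathcal E_\lambda(\rho)$ by (2), $g$ is tight under $Q$, and $\mathbb E_Q\|\boldsymbol\zeta\|^3=O(1)$.

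The eigenvalues of $\mathbf H_{\rm f}^{-1}\mathbf H_\pi$ are those of $\mathbb E_Q\{(w_\pi/w_1)\boldsymbol\zeta^{\otimes2}\}$. By (S.1),
$$\pi\le w_\pi/w_1\le\min(1,\pi/p).$$
Since $1/p$ is tight under $Q$, it suffices to show that $\pi\to0$ in $Q$-probability for (i), and that $\pi\to1$ in $Q$-probability for (ii).

Let $V=\mathbf x^{\rm T}\tilde{\boldsymbol\beta}/\|\tilde{\boldsymbol\beta}\|$, and set $W=1$ in model (G). Then
$$V=rU+\sqrt{(1-r^2)W}\,Z',$$
where $Z'$ is standard normal and independent of $(U,W)$ under both $F$ and $Q$. Under $Q$, $U=s_N+O_P(1)$. In model (L), the conditional moments in Section S.4 give $W/s_N\to1$ in $Q$-probability. So in both models,
$$V/s_N\to r\ \text{ in }Q\text{-probability},\qquad Q(W<1)\to0.$$
Under $F$, for fixed $b>0$, both $\Pr(V\ge bs_N)$ and the minimum of the density of $V$ on $[-bs_N,bs_N]$ equal $K^{\tau(b)+o(1)}$.

**(i)** We may assume $\tau(r)+\epsilon<1$. Then $\mathbb E\pi(V)\le\mathbb E\{\pi(V)(1-p)\}+K\le2K^{\tau(r)+\epsilon}$. Choose $b>r$ with $\tau(b)<\tau(r)+\epsilon$. The density bound gives $\int_{|t|\le bs_N}\pi(t)\,dt\to0$. Conditioning on $(U,W)$,
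$$\mathbb E_Q\pi(V)\le Q(|V|>bs_N)+Q(W<1)+(1-r^2)^{-1/2}\int_{|t|\le bs_N}\pi(t)\,dt\to0.$$

**(ii)** Choose $b\in(0,r)$ with $\tau(b)>\tau(r)-\epsilon$. Set $\pi=1$ if $V\ge bs_N$, and $\pi=K$ otherwise. For large $N$, the expected number of negatives kept is at most $N\{K^{\tau(b)+o(1)}+K\}\le NK^{\tau(r)-\epsilon}$. Also $Q(\pi=1)\to1$. ∎
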